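\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newenvironment{informaltheorem}[1]
{\par\medskip\noindent\textbf{Theorem~\ref{#1} (Informal). }\itshape}
{\par\medskip}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Cmax}{C_{\max}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}
\title{Restricted Assignment with a Constant Fraction of Wrong or Missing Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Restricted Assignment with Wrong or Missing Predictions}
\institute{}
\maketitle

\begin{abstract}
We study makespan minimization for \textsc{Restricted Assignment} when a predictor names the machine of every job in an optimal schedule, but fails on each job independently with constant probability $\eta$. Known guarantees for predicted assignments depend on the total error, and become vacuous in this regime as the instance grows. We obtain guarantees that depend on the error rate, together with lower bounds.

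Let $r$ bound the number of eligible machines of a job. First, if failed predictions are missing, we give a $(1+32r\eta)$-approximation, in polynomial time for every fixed $r$. The linear dependence on $\eta$ is optimal unless $\mathrm{NP}=\mathrm{RP}$. In particular, the best ratio for \textsc{Graph Balancing}, which is at least $3/2$ without predictions, becomes $1+\Theta(\eta)$. Second, if failed predictions are replaced by an adversary and are not marked, we find in polynomial time a schedule of makespan $\OPT+\bigO(r\eta^{1/4}\Lambda)$, where $\Lambda$ is the largest total size of the jobs eligible for one machine.

Finally, some sparsity is necessary. For every $\eta>0$, no ratio below $3/2$ is possible on general instances unless $\mathrm{NP}=\mathrm{RP}$, even when a random $1-\eta$ fraction of an optimal schedule is revealed without errors. For job sizes $1$ and $2$ and degree $\Delta$, predictions thus go from yielding an optimal schedule to yielding no improvement at an error rate of $\Delta^{-\Theta(1)}$.
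\end{abstract}

\section{Introduction}

A learning-augmented algorithm receives, along with its input, a prediction that may be inaccurate~\cite{lykouris}. For an NP-hard problem, a natural thing to predict is an optimal solution, and the goal is to beat the approximation barrier of the problem when the prediction is good. This has been achieved for clustering~\cite{ergun}, for selection problems~\cite{antoniadis}, for Max-Cut and other constraint satisfaction problems~\cite{cohen-addad,ghoshal}, and for independent set~\cite{braverman}. These results tolerate errors on a constant fraction of the solution, which is what one should expect from a learned predictor. Their objectives are sums, so the many correct parts of a prediction can make up for the wrong ones.

The makespan is a maximum, and a single overloaded machine ruins a schedule. In this work, we consider \textsc{Restricted Assignment}, where every job has a size and a set of eligible machines. Lenstra et al.~\cite{LST90} gave a $2$-approximation and proved that any ratio below $3/2$ is NP-hard. Ebenlendr et al.~\cite{EKS} gave a $7/4$-approximation for \textsc{Graph Balancing}, the case of at most two eligible machines per job, and showed that the same hardness holds there.

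Xefteris~\cite{xefteris} studied \textsc{Restricted Assignment} with a predicted assignment. If a total load of $\Err$ must be moved to make the prediction optimal, his algorithms give makespan $\OPT+\delta\Err$ in time $(nm)^{\bigO(1/\delta)}$, or reach a given feasible target in time exponential in $\Err$. The first bound is informative only if $\Err=\bigO(\OPT)$, that is, if the errors in the whole instance fit on a constant number of machines. A predictor that misplaces one job in a thousand is far outside this range once the number $m$ of machines is large. It errs on $\Omega(m)$ machines, and on some groups of $\Omega(\log m)$ machines it may be entirely wrong. We ask whether such a predictor is of any use.

\subsection{Contributions}

We fix an optimal schedule and let the predictor fail on each job independently with probability $\eta$. In a \emph{partial} prediction the failed entries are blank. In a \emph{noisy} prediction an adversary fills them in, and we are not told which entries failed. Let $r$ bound the number of eligible machines of a job, and let $\Lambda$ be the largest total size of the jobs eligible for one machine. Our guarantees hold with high probability, and Section~\ref{sec:prelim} gives the formal model.

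Our first result assumes nothing about job sizes or about the number of jobs eligible for a machine.

\begin{informaltheorem}{thm:partial}
For every fixed $r$, a partial prediction yields a schedule of makespan at most $(1+32r\eta)\OPT$ in polynomial time.
\end{informaltheorem}

The second result handles errors whose positions are unknown. It is a repair procedure, as in~\cite{xefteris}, but it runs in polynomial time although the number of errors is linear in the size of the instance.

\begin{informaltheorem}{thm:noisy}
A noisy prediction yields a schedule of makespan at most $\OPT+257\,r\eta^{1/4}\Lambda$ in polynomial time.
\end{informaltheorem}

We complement these algorithms with two lower bounds. They hold for partial predictions, and hence for noisy ones. The first shows that the dependence on $\eta$ in Theorem~\ref{thm:partial} is optimal. In contrast with the coefficient $\delta$ in~\cite{xefteris}, the coefficient of $\eta$ cannot be made arbitrarily small by spending more polynomial time.

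\begin{informaltheorem}{thm:hard-graph}
Unless $\mathrm{NP}=\mathrm{RP}$, every polynomial-time algorithm for \textsc{Graph Balancing} with a partial prediction has ratio $1+\Omega(\eta)$, even if $\Lambda\le3\,\OPT$.
\end{informaltheorem}

The second shows that on general instances even an almost complete, error-free prediction does not break the classical barrier.

\begin{informaltheorem}{thm:hard-general}
Unless $\mathrm{NP}=\mathrm{RP}$, for every $\eta>0$ no polynomial-time algorithm with a partial prediction has ratio below $3/2$, even if all sizes are $1$ or $2$ and $r,\Lambda\le\eta^{-\bigO(1)}$.
\end{informaltheorem}

Section~\ref{sec:applications} combines these results. The best ratio for \textsc{Graph Balancing} with partial predictions is $1+\Theta(\eta)$. For sizes $1$ and $2$, both models show a transition from exact solvability to no improvement at all.

We leave two questions open for noisy predictions. We do not know the right exponent of $\eta$ between $1/4$ and $1$, and we do not know whether $\Lambda$ can be replaced by $\OPT$ in Theorem~\ref{thm:noisy}. We have not optimized constants.

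\paragraph*{Techniques.}
Since a machine may be eligible for arbitrarily many jobs, the blank jobs of a partial prediction can form one giant connected instance. We set aside most small jobs and orient the remaining dependencies using the unknown optimal schedule. The strongly connected components of this orientation are small, which lets us peel off small self-contained placements. These are the scheduling analogue of autarkies in satisfiability~\cite{MS}, and the use of logarithmic-size components goes back to Beck~\cite{beck}.

For noisy predictions we compute the schedule closest to the prediction, adding one machine constraint at a time. Comparing a closest solution with the true error, component by component, is an idea from threshold proofs for sparse codes~\cite{KP,gottesman}. Those proofs need bounded degrees. We introduce a distance that charges the jobs leaving a machine as a set, so that only the eligible \emph{load} matters.

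The lower bounds must produce a prediction of a solution that the reduction does not know. We use the recursive secret sharing of private circuits~\cite{ISW,ajtai,AIS} to tolerate a small constant probability of leakage. We then build scheduling gadgets that leak no more than this, although almost all of their jobs are revealed.

\paragraph*{About the prediction model.}
Partial and noisy predictions were studied for Max-Cut and related problems in~\cite{cohen-addad,ghoshal}, where a small advantage over guessing already helps. Some randomness in the positions of the errors is necessary. Otherwise one could pad a hard instance with trivial machines and jobs, and spend all errors on the hard part.

\paragraph*{Closest work.}
Baba et al.~\cite{baba} treat unrelated machines with predicted assignments of big jobs, with a loss that depends on the mispredicted big jobs. Schieber et al.~\cite{schieber} obtain improved ratios, also for \textsc{Graph Balancing}, from error-free advice about long jobs. Their $(1+\varepsilon)$-approximation needs the machine of every long job. Bampis et al.~\cite{bampis} show that exact recovery from an assignment with a non-constant number of worst-case errors is hard on identical machines. They obtain exact algorithms from a different prediction, an ordering in which every job is within $\bigO(\log n)$ positions of its true place, which noisy pairwise comparisons can supply. We know of no earlier near-optimal makespan guarantee from a single predicted assignment with a constant error rate.

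\section{Preliminaries}\label{sec:prelim}

There are $m$ machines and $n$ jobs. Job $j$ has an integer size $p_j\ge1$ and a nonempty set $\Gamma(j)\subseteq[m]$ of eligible machines. We write $p(A)=\sum_{j\in A}p_j$. A \emph{schedule} is a map $\sigma$ with $\sigma(j)\in\Gamma(j)$ for all $j$. The load of machine $i$ is $p(\sigma^{-1}(i))$, the makespan $\Cmax(\sigma)$ is the largest load, and $\OPT$ is the smallest makespan. Let
\[
J_i=\{j:i\in\Gamma(j)\},\qquad \Lambda=\max_i p(J_i),\qquad r=\max\{2,\max_j|\Gamma(j)|\}.
\]
Throughout, $N=n+m$ and $M=2N^2$. We order the jobs by nondecreasing size, breaking ties by index, and denote this order by $\prec$.

\subsection{Prediction Model}

Fix an instance and an arbitrary optimal schedule $\sigma^*$. Then draw a set $E$ that contains each job independently with probability $\eta$.

\begin{definition}[Partial and noisy predictions]
The \emph{$\eta$-partial prediction} reveals $\sigma^*(j)$ for each $j\notin E$ and leaves the jobs of $E$ blank. An \emph{$\eta$-noisy prediction} is a map $\hat\pi:[n]\to[m]$ that agrees with $\sigma^*$ outside $E$. Its values on $E$ are chosen by an adversary who knows the instance, $\sigma^*$ and $E$.
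\end{definition}

As in~\cite{xefteris}, we replace ineligible entries of $\hat\pi$ by eligible ones. This changes only jobs of $E$, so we assume that $\hat\pi$ is a schedule. Filling the blanks of a partial prediction with uniformly random eligible machines gives a noisy prediction. Hence lower bounds for partial predictions hold even for this benign kind of noise.

\subsection{Two Estimates}

\begin{lemma}[Load of failed jobs]\label{lem:tail}
If all jobs of a fixed set $A$ have size at most $p$, then for every $x$,
\[
\Pr[\,p(A\cap E)>x-p\,]\le\exp\bigl(1+(2\eta\,p(A)-x)/p\bigr).
\]
\end{lemma}

\begin{proof}
Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb E[e^{p(A\cap E)/p}]\le\prod_{j\in A}(1+2\eta p_j/p)\le e^{2\eta p(A)/p}$. Apply Markov's inequality.
\qed\end{proof}

The second estimate is a tree-counting bound of the type used in cluster expansions~\cite{kotecky}. Let $\cP$ be a finite set of objects. Each object $P$ has a weight $w(P)\ge0$ and two sets of machines, $\In(P)$ and $\Out(P)$. The weight $w(\cF)$ of a family $\cF\subseteq\cP$ is the product of the weights of its members. We call $\cF$ \emph{reachable} from a set $S$ of machines if it can be ordered as $P_1,\dots,P_t$ so that each $\In(P_h)$ meets $S\cup\Out(P_1)\cup\dots\cup\Out(P_{h-1})$.

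\begin{lemma}[Counting reachable families]\label{lem:count}
Let $F\ge1$, and suppose that for every machine $i$,
\[
\sum_{P:\,i\in\In(P)}w(P)\,F^{|\Out(P)|}\le\ln F.
\]
Then the families reachable from any set $S$ have total weight at most $F^{|S|}$.
\end{lemma}

\begin{proof}
We use induction on $|\cP|$. If no $\In(P)$ meets $S$, only the empty family is reachable, and its weight is $1$. Otherwise choose $i\in S$ for which $\cP_i=\{P:i\in\In(P)\}$ is nonempty. Let $\cF$ be reachable from $S$ and let $\mathcal A=\cF\cap\cP_i$. Then $\cF\setminus\mathcal A$ is a subfamily of $\cP\setminus\cP_i$ that is reachable from $(S\setminus\{i\})\cup\bigcup_{P\in\mathcal A}\Out(P)$. Applying the induction hypothesis and summing over $\mathcal A$ bounds the total weight by
\[
F^{|S|-1}\prod_{P\in\cP_i}\bigl(1+w(P)F^{|\Out(P)|}\bigr)\le F^{|S|-1}e^{\ln F}=F^{|S|}.
\]
\qed\end{proof}

\section{Approximation from Partial Predictions}\label{sec:partial}

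In this section, revealed jobs stay on their predicted machines. We first place the light blank jobs at a small cost in makespan, and then place the others at no further cost.

\subsection{Placing the Light Jobs}

Without looking at the prediction, compute a schedule $\tau$ of makespan $U\le2\,\OPT$ by the algorithm of~\cite{LST90}. Let $\varepsilon=16r\eta$. On each machine $g$, list the blank jobs of $\tau^{-1}(g)$ in the order $\prec$. The jobs of the longest prefix of total size at most $\varepsilon U$ are \emph{light}, and we place them on $g$. Let $X_g$ be the rest of the list, and let $X=\bigcup_gX_g$. The sets $X_g$ are independent.

The next lemma says that a job lands in $X$ with probability at most proportional to its size, even after an exponential reweighting.

\begin{lemma}\label{lem:moment}
For every job $j$, we have $\mathbb E\bigl[\mathbf 1[j\in X]\cdot4^{|X_{\tau(j)}|}\bigr]\le\frac{\ln2}{r}\cdot\frac{p_j}{U}$.
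\end{lemma}

\begin{proof}
Scale the sizes so that $U=1$, let $g=\tau(j)$, and consider only jobs of $\tau^{-1}(g)$. Let $B_a$ be the event that job $a$ is the first job of $X_g$. This event depends only on $a$ and the jobs before it. It requires that $a$ is blank and that the earlier blank jobs have total size above $\varepsilon-p_a$. By Lemma~\ref{lem:tail},
\[
\Pr[B_a]\le e\eta\, e^{(2\eta-\varepsilon)/p_a}.
\]
On $B_a$, the set $X_g$ consists of $a$ and all later blank jobs. There are at most $1/p_a$ later jobs, and each multiplies the conditional expectation of $4^{|X_g|}$ by $1+3\eta$. If $a\prec j$ and we also require $j\in X$, the factor of $j$ is $4\eta$ instead. Since $\varepsilon-5\eta\ge\varepsilon/2$, the expectation in the lemma is at most
\[
\psi_j+4\eta\sum_{a\prec j}\psi_a,\qquad\text{where }\ \psi_a=4e\eta\,e^{-\varepsilon/(2p_a)}.
\]
The inequalities $e^{-y}\le1/(ey)$ and $e^{-y}\le4/(ey)^2$ give $\psi_j\le8\eta p_j/\varepsilon$ and $\psi_a\le24\eta p_a^2/\varepsilon^2$. Moreover, $\sum_{a\prec j}p_a^2\le p_j\sum_ap_a\le p_j$. Using $r\ge2$, the expectation is at most
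\[
\frac{\eta}{\varepsilon}\Bigl(8+\frac{96\eta}{\varepsilon}\Bigr)p_j\le\frac{11}{16r}\,p_j\le\frac{\ln2}{r}\,p_j.
\]
\qed\end{proof}

For the analysis, define a digraph $D$ on $X$ with an arc $j\to j'$ whenever $\sigma^*(j')\in\Gamma(j)$. An arc means that $j$ could take space that $j'$ needs.

\begin{lemma}[Small reach]\label{lem:reach}
With probability at least $1-1/N$, every job of $X$ reaches at most $\log_2M$ jobs in $D$, itself included.
\end{lemma}

\begin{proof}
Take as objects the pairs $(g,Y)$ with $\emptyset\ne Y\subseteq\tau^{-1}(g)$, and set
\[
w(g,Y)=2^{|Y|}\Pr[X_g=Y],\quad \In(g,Y)=\sigma^*(Y),\quad \Out(g,Y)=\bigcup_{j\in Y}\Gamma(j).
\]
Let $F=2^{1/r}$, so that $F^{|\Out(g,Y)|}\le2^{|Y|}$. For a machine $i$, the sum in Lemma~\ref{lem:count} is at most the sum of the expectations in Lemma~\ref{lem:moment} over the jobs with $\sigma^*(j)=i$. These jobs have total size at most $\OPT\le U$, so the sum is at most $\ln F$.

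Suppose that $j$ reaches more than $\log_2M$ jobs. Let $\cF$ consist of the objects $(g,X_g)$ that contain a reached job. A breadth-first order shows that $\cF$ is reachable from $\{\sigma^*(j)\}$. Its objects have distinct machines $g$ and contain more than $\log_2M$ jobs in total. By independence, a fixed family with these properties occurs with probability $\prod_{(g,Y)\in\cF}\Pr[X_g=Y]\le w(\cF)/M$. Summing over the starting machine and applying Lemma~\ref{lem:count} gives a failure probability of at most $mF/M\le1/N$.
\qed\end{proof}

\subsection{Placing the Remaining Jobs}

Fix a threshold $T$, and let $R\subseteq X$ be the set of jobs not yet placed.

\begin{definition}[Closed placement]
A \emph{closed placement} assigns a nonempty set $S\subseteq R$ to eligible machines so that every machine $i$ that it uses satisfies two conditions:
\begin{enumerate}
\item the revealed jobs on $i$ and the jobs of $S$ assigned to $i$ have total size at most $T$;
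\item $J_i\cap R\subseteq S$.
\end{enumerate}
\end{definition}

By the second condition, no job of $R\setminus S$ is eligible for a machine that the placement uses. It is therefore safe to commit to a closed placement, whether or not it agrees with $\sigma^*$.

\begin{lemma}\label{lem:closed}
Assume the event of Lemma~\ref{lem:reach}. For every $T\ge\OPT$ and every nonempty $R\subseteq X$, a closed placement exists and can be found in time $N^{\bigO(\log r)}$.
\end{lemma}

\begin{proof}
Try every job of $R$ as a seed. While some unplaced job of $R$ is the seed or is eligible for a machine used in the current branch, pick one such job and branch over its eligible machines. Abandon a branch if it violates the first condition or places more than $\log_2M$ jobs. Every completed branch is a closed placement, and there are at most $n\,r^{1+\log_2M}$ branches.

Let $S$ be a strongly connected component of $D[R]$ with no incoming arc. Then $|S|\le\log_2M$. Consider the branch that has a seed in $S$ and follows $\sigma^*$. If $j\in R$ is eligible for $\sigma^*(j')$ with $j'\in S$, then $j\to j'$, and so $j\in S$. Thus this branch places only jobs of $S$. It never violates the first condition, so it is completed.
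\qed\end{proof}

\begin{theorem}[Partial predictions]\label{thm:partial}
Given $\eta$ and an $\eta$-partial prediction, one can compute a schedule that, with probability at least $1-1/N$, has makespan at most $(1+32r\eta)\OPT$. The running time is $N^{\bigO(\log r)}$ times a polynomial in the input length.
\end{theorem}

\begin{proof}
For a given $T$, start with $R=X$ and commit to closed placements until $R$ is empty or the search fails. On the event of Lemma~\ref{lem:reach}, this succeeds for every $T\ge\OPT$. Hence a binary search over the integers up to $U$ ends with a success at some $T\le\OPT$. Each machine is used by at most one closed placement, so its revealed jobs and its jobs from $X$ have total size at most $\OPT$. The light jobs add at most $\varepsilon U\le32r\eta\,\OPT$. If no run succeeds, we return $\tau$.
\qed\end{proof}

\section{Repair of Noisy Predictions}\label{sec:noisy}

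In this section, the positions of the errors are unknown. We give every schedule a weight that measures its closeness to $\hat\pi$, and we compute a heaviest schedule of makespan at most $T$. Let
\[
B=40r\Lambda,\qquad \gamma=B\,(e\eta)^{1/4}.
\]
The value $\gamma$ appears only in the analysis, so the algorithm need not know $\eta$.

\subsection{Pieces and Weights}

\begin{definition}[Piece]
A \emph{piece} $P=(i,Y,\varphi)$ consists of a machine $i$, called its \emph{origin}, a nonempty set $Y\subseteq J_i$, and destinations $\varphi(j)\in\Gamma(j)\setminus\{i\}$ for $j\in Y$. It \emph{touches} the machines of $\{i\}\cup\varphi(Y)$, and its weight is
\[
w(P)=|Y|!\,\prod_{j\in Y}\frac{p_j}{B}.
\]
\end{definition}

The set of all pieces does not depend on the prediction. We have $w(P)\le(p(Y)/B)^{|Y|}<1$. The factorial keeps the weight from becoming too small when many small jobs move together.

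A schedule $\sigma$ has one piece $(i,Y_i,\sigma|_{Y_i})$ for each nonempty set $Y_i=\{j:\hat\pi(j)=i\ne\sigma(j)\}$. Its weight $w(\sigma)$ is the product of the weights of its pieces. Thus $\hat\pi$ is the heaviest schedule, with weight $1$.

We will compare three schedules, so we take a red, a blue and a green copy of every piece. Two colored pieces are adjacent if they touch a common machine. Connected families and components refer to this adjacency.

\begin{lemma}\label{lem:kraft}
For every machine $u$, the connected families of colored pieces that touch $u$ have total weight at most $2$. Those of weight at least $M^{-2}$ can be listed in polynomial time.
\end{lemma}

\begin{proof}
Consider uncolored pieces with $k$ jobs, and read the factor $k!$ as a sum over the orderings of $Y$. The pieces with origin $u$ have total weight at most $(r\Lambda/B)^k=40^{-k}$. To describe an ordered piece with a destination equal to $u$, choose the position of a job sent to $u$, that job from $J_u$, the origin among its eligible machines, and then the other jobs and their destinations. These pieces have total weight at most $k\cdot40^{-k}$.

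Apply Lemma~\ref{lem:count} with $F=2$, letting $\In(P)$ and $\Out(P)$ be the machines touched by $P$. Its hypothesis holds, because
\[
3\sum_{k\ge1}(k+1)\,40^{-k}\,2^{k+1}=6\Bigl(\frac{400}{361}-1\Bigr)<\ln2.
\]
A nonempty family is reachable from $\{u\}$ exactly when it is connected and touches $u$. This proves the first claim.

It follows that at most $2M^2$ of these families, and at most $2mM^2$ pieces overall, have weight at least $M^{-2}$. Deleting a job of smallest size $p$ from a piece with $k\ge2$ jobs multiplies its weight by $B/(kp)\ge B/\Lambda>1$. So we can list these pieces by adding one job at a time and discarding everything of weight below $M^{-2}$. Likewise, deleting the last piece in the ordering of a reachable family leaves a heavier reachable family. So we can list the families by adding one piece at a time.
\qed\end{proof}

\begin{lemma}[Splicing]\label{lem:splice}
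Take the pieces of two or three schedules, including $\alpha$ and $\beta$, with one color per schedule, and let $\cC$ be a component. Replacing the pieces of $\alpha$ in $\cC$ by the pieces of $\beta$ in $\cC$ turns $\alpha$ into a schedule that has the loads of $\beta$ on the machines touched by $\cC$, and the loads of $\alpha$ elsewhere.
\end{lemma}

\begin{proof}
For each machine, the pieces that touch it lie all inside $\cC$ or all outside $\cC$. Hence the new pieces touching it are exactly those of $\beta$, or exactly those of $\alpha$, respectively. In particular, there is at most one new piece per origin, and it consists of jobs predicted on that origin. So the new pieces define a schedule. The load of a machine is determined by $\hat\pi$ and the pieces that touch it.
\qed\end{proof}

\subsection{A Reference Schedule}

If jobs are small, almost every machine is involved in some error, and the pieces of $\sigma^*$ can form a giant component. We therefore compare with a schedule $\sigma^\circ$ that leaves small errors in place. For each machine $i$, list the jobs with $\hat\pi(j)=i\ne\sigma^*(j)$ in the order $\prec$. The schedule $\sigma^\circ$ keeps on $i$ the longest prefix of total size at most $5\gamma$. It agrees with $\sigma^*$ on all jobs outside these prefixes. Hence
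\begin{equation}\label{eq:reference}
\Cmax(\sigma^\circ)\le\OPT+5\gamma\le\OPT+257\,r\eta^{1/4}\Lambda.
\end{equation}

Call a colored family \emph{balanced} if its red part and its blue part each weigh at least as much as its green part.

\begin{lemma}\label{lem:good}
With probability at least $1-1/N$, the following holds for every choice of the adversary. If a connected balanced family has only pieces of $\sigma^\circ$ as its green pieces, then its green part has weight at least $1/M$.
\end{lemma}

\begin{proof}
Fix a piece $P=(i,Y,\varphi)$. Let $k=|Y|$ and let $p$ be the smallest size in $Y$. Let $A_P$ be the event that $Y\subseteq E$ and that the jobs of $(J_i\cap E)\setminus Y$ of size at most $p$ have total size above $5\gamma-p$. Lemma~\ref{lem:tail} and $2\eta\Lambda\le\gamma$ give
\[
\Pr[A_P]\le\eta^k e^{1-4\gamma/p}\le(e\eta)^ke^{-4\gamma/p}.
\]
On the other hand, $(\gamma/p)^k/k!\le e^{\gamma/p}$, and so
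\[
w(P)\ge k!\,(p/B)^k\ge(\gamma/B)^ke^{-\gamma/p}.
\]
Since $(\gamma/B)^4=e\eta$, we obtain
\begin{equation}\label{eq:fourth}
\Pr[A_P]\le w(P)^4.
\end{equation}

The events $A_P$ are increasing in $E$. If $P$ is a piece of $\sigma^\circ$, then $A_P$ holds, and the jobs wrongly predicted on the origin of $P$ are a witness for it. Different pieces of $\sigma^\circ$ have different origins, so these witnesses are disjoint. The van den Berg--Kesten inequality~\cite{BK} states that, under a product measure, the probability that several increasing events hold with pairwise disjoint witnesses is at most the product of their probabilities.

Now fix a connected balanced family $\cF$ whose green part has weight $W<1/M$. The events of its green pieces hold with disjoint witnesses with probability at most
\[
W^4\le W^3/M\le w(\cF)/M.
\]
This event depends only on $E$. By Lemma~\ref{lem:kraft}, the sum over all such $\cF$ is at most $2m/M\le1/N$.
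\qed\end{proof}

\subsection{Global Repair}

Fix a threshold $T$. A schedule is \emph{$t$-valid} if machines $1,\dots,t$ have load at most $T$. Algorithm~\ref{alg:repair} maintains a heaviest $t$-valid schedule. Weights are always measured against the original prediction, which prevents wrong repairs from accumulating.

\begin{algorithm}[htbp]
\caption{\textsc{Repair}$(T,\hat\pi)$}\label{alg:repair}
\begin{algorithmic}[1]
\State $\sigma_0\gets\hat\pi$
\For{$t=1,\dots,m$}
  \State $\mathcal S\gets\{\sigma_{t-1}\}$
  \For{each connected red--blue family $\cD$ that touches $t$ and has $w(\cD)\ge M^{-2}$}
    \State Delete the red pieces of $\cD$ from the pieces of $\sigma_{t-1}$, and add the blue ones
    \State If the result is the set of pieces of a schedule, add that schedule to $\mathcal S$
  \EndFor
  \State $\sigma_t\gets$ a heaviest $t$-valid schedule in $\mathcal S$; \Return \textsc{Fail} if there is none
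\EndFor
\State \Return $\sigma_m$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:invariant}
Assume the event of Lemma~\ref{lem:good}, and let $T\ge\Cmax(\sigma^\circ)$. Then Algorithm~\ref{alg:repair} does not fail, and each $\sigma_t$ is heaviest among all $t$-valid schedules.
\end{lemma}

\begin{proof}
The claim holds for $t=0$. For $t\ge1$, let $\alpha=\sigma_{t-1}$. If $\alpha$ is $t$-valid, it is a heaviest $t$-valid schedule and we are done. Otherwise let $\beta$ be a heaviest $t$-valid schedule, which exists because $\sigma^\circ$ is $t$-valid. Color the pieces of $\alpha$ red, those of $\beta$ blue, and those of $\sigma^\circ$ green.

Let $\cC$ be any component of these pieces. By Lemma~\ref{lem:splice}, splicing $\sigma^\circ$ into $\alpha$ on $\cC$ gives a $(t-1)$-valid schedule, which cannot be heavier than $\alpha$. So the red part of $\cC$ weighs at least as much as the green part. The same argument for $\beta$ applies to the blue part. Thus $\cC$ is balanced, and by Lemma~\ref{lem:good} each of its three parts has weight at least $1/M$.

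The schedules $\alpha$ and $\beta$ have different loads on machine $t$, so some component $\cD$ of the red and blue pieces touches $t$. It lies within one component $\cC$ as above. As all pieces have weight below $1$, we get $w(\cD)\ge M^{-2}$, and the algorithm considers $\cD$.

Exchange the pieces of $\alpha$ and $\beta$ on $\cD$, turning $\alpha$ into $\alpha'$ and $\beta$ into $\beta'$. By Lemma~\ref{lem:splice}, $\alpha'$ is $t$-valid and $\beta'$ is $(t-1)$-valid. Hence $w(\beta')\le w(\alpha)$. Since $w(\alpha')w(\beta')=w(\alpha)w(\beta)$, it follows that $w(\alpha')\ge w(\beta)$. Thus $\alpha'\in\mathcal S$ is a heaviest $t$-valid schedule.
\qed\end{proof}

\begin{theorem}[Noisy predictions]\label{thm:noisy}
Given an $\eta$-noisy prediction, one can compute a schedule that, with probability at least $1-1/N$, has makespan at most $\OPT+257\,r\eta^{1/4}\Lambda$. The running time is polynomial in the input length, with an exponent independent of $r$, $\Lambda$ and $\eta$.
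\end{theorem}

\begin{proof}
Algorithm~\ref{alg:repair} runs in polynomial time by Lemma~\ref{lem:kraft}. It always succeeds for $T=\Lambda$. On the event of Lemma~\ref{lem:good}, it succeeds for every $T\ge\Cmax(\sigma^\circ)$. A binary search therefore ends with a success at some $T\le\Cmax(\sigma^\circ)$, and~\eqref{eq:reference} gives the bound.
\qed\end{proof}

If the number of eligible jobs per machine is bounded, the repair is exact for arbitrary sizes.

\begin{corollary}\label{cor:exact}
If $|J_i|\le\Delta$ for all $i$ and $\eta\le(40r\Delta)^{-4}$, then an $\eta$-noisy prediction yields an optimal schedule in polynomial time, with probability at least $1-1/N$. This also holds if the size of a job depends on its machine.
\end{corollary}

\begin{proof}
Use the weights $w(P)=|Y|!\,(40r\Delta)^{-|Y|}$, for which Lemma~\ref{lem:kraft} is the case of unit sizes. Take $\sigma^\circ=\sigma^*$ and let $A_P$ be the event $Y\subseteq E$. Then~\eqref{eq:fourth} holds, and the rest of the argument is unchanged.
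\qed\end{proof}

\section{Hardness with Predictions}\label{sec:hard}

Fix a rational $\eta\in(0,1/2]$. A randomized polynomial-time algorithm \emph{has ratio $\rho$} on a class of instances if the following holds for every instance in the class and every optimal $\sigma^*$: given the $\eta$-partial prediction, it returns a schedule of makespan at most $\rho\,\OPT$ with probability at least $1/2$. The polynomial may depend on $\eta$.

\subsection{Simulating a Prediction}

A \emph{system} $\Phi$ is a list of $|\Phi|$ Boolean constraints, each on one to three variables, in which every variable occurs in one to three constraints. Satisfiability of systems is NP-complete~\cite{tovey}. In the \emph{$q$-view} of an assignment, each constraint is \emph{opened} independently with probability $q$, and the values of the variables of the opened constraints are shown.

The next lemma adapts the recursive construction of Ananth et al.~\cite{AIS} to systems. Appendix~\ref{app:hiding} gives a complete proof.

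\begin{lemma}[Hiding]\label{lem:hiding}
There are a rational constant $q_0>0$, a polynomial-time map $\Phi\mapsto\Phi^*$ on systems, and a randomized polynomial-time algorithm $\mathsf{Sim}$ with the following properties. The system $\Phi^*$ is satisfiable if and only if $\Phi$ is. In that case, there is a random satisfying assignment of $\Phi^*$ whose $q_0$-view is within total variation distance $1/10$ of $\mathsf{Sim}(\Phi)$.
\end{lemma}

To bridge the gap between $q_0$ and $1-\eta$, we store each bit as a small offset in a large count. In a \emph{census} with parameters $(\ell,s,\beta)$, a uniformly random set of $s$ out of $\ell$ items is marked, and each item is hidden independently with probability $\beta$. The outcome records, for each item, whether it is hidden and, if it is not, whether it is marked.

\begin{lemma}[Masking]\label{lem:mask}
For all positive integers $k,u$ there is a constant $C$ with the following property. Attach at most $k$ censuses to each constraint of a system, independent given the assignment. Each has a constant $\ell$ and a constant rational $\beta\le1/2$. Its parameter $s$ takes one of two known values, selected by the variables of its constraint. The two values differ by at most $u$, and both satisfy $\min\{s,\ell-s\}\ge C/\beta$. Then the joint outcome of the censuses can be sampled in polynomial time from the $q_0$-view, with negligible error.
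\end{lemma}

\begin{proof}
The numbers of visible marked and visible unmarked items are independent, with laws $\mathrm{Bin}(s,1-\beta)$ and $\mathrm{Bin}(\ell-s,1-\beta)$. Given these numbers, the outcome is a uniformly random arrangement. By unimodality, adding one trial changes a binomial law by at most its largest atom in total variation. For at least $C/\beta$ trials, this atom is $\bigO(C^{-1/2})$. Hence the two possible laws of a census are at distance $\bigO(uC^{-1/2})$, which is at most $\delta=q_0/k$ for large $C$.

We can therefore write the two laws as $(1-\delta)Q+\delta R_0$ and $(1-\delta)Q+\delta R_1$. To sample a census, toss a coin of bias $\delta$, and use $Q$ unless the coin succeeds. The variables of a constraint $c$ are needed only if one of its coins succeeds, an event of some probability $b_c\le q_0$. If $c$ is opened, we declare this event with probability $b_c/q_0$, and otherwise we do not declare it. We then draw the coins conditionally on this decision. This reproduces the joint law, up to the rounding of rational probabilities.
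\qed\end{proof}

Both reductions below turn $\Phi^*$ into a scheduling instance and an integer $T$ such that:
\begin{enumerate}
\item[(a)] $\OPT\ge T$, and a schedule of makespan $T$ exists only if $\Phi^*$ is satisfiable;
\item[(b)] every satisfying assignment gives a random schedule of makespan $T$ whose $\eta$-partial prediction can be sampled from censuses as in Lemma~\ref{lem:mask}.
\end{enumerate}
Given (a) and (b), a ratio below $1+1/T$ implies $\mathrm{NP}=\mathrm{RP}$. Indeed, turn $\mathsf{Sim}(\Phi)$ into a prediction, rejecting if the sampling is impossible. Run the algorithm within its time bound, and accept only if it returns a schedule of makespan $T$. An unsatisfiable $\Phi$ is never accepted. For a satisfiable $\Phi$, average the guarantee of the algorithm over the random optimal schedule. The acceptance probability is then at least $1/2-1/10$ minus the sampling error, and hence at least $1/3$.

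\subsection{Hardness for Graph Balancing}

\begin{theorem}\label{thm:hard-graph}
There is a constant $c>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, for every rational $\eta\in(0,1/2]$ no algorithm has ratio $1+c\eta$ on the instances with $r=2$ and $\Lambda\le3\,\OPT$.
\end{theorem}

\begin{proof}
We first express $\Phi^*$ as a $12$-dimensional matching problem. Let $\nu=|\Phi^*|$. For each variable and each pair of constraints containing it, create a \emph{link} between the two constraints, and call one of them its first end. A constraint has at most six links. So we can greedily color the links with colors $1,\dots,11$ such that the links at each constraint have distinct colors.

Each link $f$ gets two \emph{elements} $f^0,f^1$ of its color. Each constraint gets a private element for every color in $\{0,\dots,11\}$ that its links do not use. There are then exactly $\nu$ elements of each color. For each constraint and each satisfying assignment of its variables, create an \emph{option}. It contains the private elements of the constraint. For each link $f$ at the constraint whose variable has value $b$, it also contains $f^b$ if the constraint is the first end of $f$, and $f^{1-b}$ otherwise.

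An option has one element of each color, and an element lies in at most $16$ options. In a partition of the elements into options, color $0$ forces one option per constraint, and the links force consistent values. Conversely, every satisfying assignment gives such a partition.

\paragraph*{The instance.}
Fix distinct primes $\lambda_0,\dots,\lambda_{11}$, and let $d_\chi=\prod_{\chi'\ne\chi}\lambda_{\chi'}$. Choose integers $u_\chi$ with $\sum_\chi u_\chi d_\chi=1$. Let $u=\max_\chi|u_\chi|$ and $d=\max_\chi d_\chi$. Let $C$ be the constant of Lemma~\ref{lem:mask} for $k=96$ and this $u$, and set
\[
K=\lceil C/\eta\rceil+u,\qquad T=17Kd+1.
\]
Create one machine for each element and each option. For each option $o$ and each element $e\in o$, of color $\chi$, create a \emph{bundle} of $2K$ jobs of size $d_\chi$, eligible for $o$ and $e$. The \emph{base schedule} splits every bundle evenly. Give each machine one further job, eligible only there, so that the base load is $T$ on option machines and $T-u_\chi d_\chi$ on element machines of color $\chi$. These further jobs have positive sizes, and $\Lambda\le2(T+ud)\le3T$.

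\paragraph*{Property (a).}
The \emph{slack} of a machine is $T$ minus its load. In every schedule the total slack is $\nu\sum_\chi u_\chi d_\chi=\nu$. There are more than $\nu$ machines, so $\OPT\ge T$.

The \emph{group} of an element $e$ consists of $e$ and the options containing it. Let $e$ have color $\chi$. A bundle with exactly one machine in this group has another color, so its job size is divisible by $\lambda_\chi$. Hence in every schedule the slack of the group is congruent to $u_\chi d_\chi\equiv1\pmod{\lambda_\chi}$.

Suppose that the makespan is $T$, so that all slacks are nonnegative. The $\nu$ groups of color $\chi$ are disjoint, and each has slack at least $1$. Thus each has slack exactly $1$, and every machine outside them has slack $0$. As this holds for all colors, every element machine has slack $0$. So each element lies in exactly one option of positive slack. These options partition the elements, and $\Phi^*$ is satisfiable.

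\paragraph*{Property (b).}
A satisfying assignment selects a partition. For each selected option $o$ and each $e\in o$ of color $\chi$, put $K+u_\chi$ jobs of their bundle on $e$. Split all other bundles evenly. Selected options then have load $T-1$, and all other machines have load $T$. In every bundle, choose the jobs that go to the element machine uniformly at random.

The prediction on a bundle is a census with $\ell=2K$, $s\in\{K,K+u_\chi\}$ and $\beta=\eta$. We attach it to the constraint of its option, which gives at most $8\cdot12=96$ censuses per constraint. The remaining jobs have a single eligible machine, so their predictions can be sampled directly. Since $T=\bigO(1/\eta)$, the theorem follows.
\qed\end{proof}

\subsection{Hardness for Sizes One and Two}

\begin{theorem}\label{thm:hard-general}
For every rational $\eta\in(0,1/2]$ there is $\Delta=\bigO(\eta^{-75})$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no algorithm has ratio below $3/2$ on the instances with $p_j\in\{1,2\}$ and $r,\Lambda\le\Delta$.
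\end{theorem}

\begin{proof}
Let $T=2$ and $K=\lceil C\eta^{-75}\rceil$, where $C$ is the constant of Lemma~\ref{lem:mask} for $k=3$ and $u=1$. We represent each variable $x$ of $\Phi^*$ by $2K+1$ \emph{switches}, each in state $0$ or $1$. Let $n_{x,b}$ be the number of them in state $b$. For all $x$ and $b$, we impose
\begin{equation}\label{eq:range}
n_{x,b}\le K+1.
\end{equation}
For every constraint, on variables $x_1,\dots,x_h$, and every tuple $(b_1,\dots,b_h)$ that violates it, we impose
\begin{equation}\label{eq:clause}
n_{x_1,b_1}+\dots+n_{x_h,b_h}\le h(K+1)-1.
\end{equation}
By~\eqref{eq:range}, the two counts of each variable are $K$ and $K+1$. Given this,~\eqref{eq:clause} says exactly that the majority states satisfy $\Phi^*$. Each count occurs in at most $1+3\cdot4=13$ inequalities.

\paragraph*{The instance.}
Each inequality gets a \emph{pool} with as many machines as its right-hand side. Every pool machine has a job of size $1$ that is eligible only there.

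A switch of $x$ has a \emph{side} for each state $b$. If $n_{x,b}$ occurs in $t$ inequalities, this side has machines $a_1,\dots,a_t,a'_1,\dots,a'_{t-1}$ and the following jobs:
\begin{itemize}
\item for $s\le t$, an \emph{output} of size $1$, eligible for $a_s$ and for the whole pool of the $s$-th of these inequalities;
\item for $s<t$, a job of size $1$ eligible for $a_s$ and $a'_s$;
\item for $s<t$, a job of size $2$ eligible for $a'_s$ and $a_{s+1}$.
\end{itemize}
The switch also has a \emph{selector} of size $2$, eligible for the machine $a_1$ of either side. The side that holds the selector is \emph{active} and defines the state. A switch has at most $1+2\cdot37=75$ jobs, and $r,\Lambda\le6K+4$.

\paragraph*{Property (a).}
Clearly $\OPT\ge2$. In a schedule of makespan $2$, a job of size $2$ on $a_s$ forces the $s$-th output into its pool. If $s<t$, it also forces the other unit job onto $a'_s$, and hence a job of size $2$ onto $a_{s+1}$. So all outputs of an active side are in their pools. A pool machine has room for only one output. Thus~\eqref{eq:range} and~\eqref{eq:clause} hold, and $\Phi^*$ is satisfiable.

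\paragraph*{Property (b).}
Given a satisfying assignment, put a uniformly random set of $K+1$ switches of each variable in the state equal to its value, and the others in the opposite state. Schedule the active sides as forced above. On inactive sides, put the unit jobs on their machines $a_s$ and the jobs of size $2$ on their machines $a'_s$. In each pool, place the active outputs by an independent, uniformly random injection. The makespan is $2$.

Call a switch hidden if all of its jobs are blank. The switches of a variable then form a census with $\ell=2K+1$, $s\in\{K,K+1\}$ and $\eta^{75}\le\beta\le1/2$. We attach it to a constraint containing the variable.

We sample the prediction from these censuses as follows. For each switch that is not hidden, draw its set of blank jobs, conditioned on not all being blank. Its state determines the machines of its revealed jobs, except for active outputs. In each pool, place the revealed active outputs by a uniformly random injection. This is the correct law, since the restriction of a uniform injection is uniform whatever the number of unrevealed outputs. The jobs with a single eligible machine are sampled directly.
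\qed\end{proof}

\section{Applications}\label{sec:applications}

We now combine the upper and lower bounds. The algorithms succeed with probability at least $1-1/N$, and the lower bounds assume $\mathrm{NP}\ne\mathrm{RP}$ and a fixed rational $\eta\le1/2$. As in~\cite{xefteris}, robustness is obtained by also running a prediction-free algorithm and keeping the better schedule.

\subsection{Graph Balancing and Few Eligible Machines}

Theorems~\ref{thm:partial},~\ref{thm:noisy} and~\ref{thm:hard-graph} give the following.

\begin{corollary}
For every fixed $r\ge2$, the best polynomial-time ratio with an $\eta$-partial prediction is $1+\Theta(\eta)$. For \textsc{Graph Balancing} it lies between $1+c\eta$ and $1+64\eta$. If in addition $\Lambda\le\kappa\,\OPT$ for a fixed $\kappa\ge3$, the best ratio with an $\eta$-noisy prediction lies between $1+\Omega(\eta)$ and $1+\bigO(\eta^{1/4})$.
\end{corollary}

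In particular, a partial prediction with $\eta<1/128$ breaks the $3/2$ barrier on all instances of \textsc{Graph Balancing}.

Weak predictors can also be used. Suppose that we have $t$ predictions whose entries are all independent, each correct with probability at least $1/2+\delta$. By Hoeffding's inequality, their plurality vote is an $\eta$-noisy prediction with $\eta=e^{-2\delta^2t}$. If $\Lambda\le\kappa\,\OPT$, Theorem~\ref{thm:noisy} gives ratio $1+\varepsilon$ from $t=\bigO(\delta^{-2}\log(r\kappa/\varepsilon))$ predictions. This number does not depend on the size of the instance.

\subsection{Two-Valued Restricted Assignment}

For sizes $1$ and $2$, ratio $3/2$ is attainable without predictions. The rounding of~\cite{LST90} gives each machine at most one job that it held only fractionally. Every load is therefore below $\OPT+\max_jp_j$, and integrality gives the ratio. Theorems~\ref{thm:noisy} and~\ref{thm:hard-general} now locate, up to a polynomial, the error rate at which predictions stop helping.

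\begin{corollary}
There is a constant $C'$ such that the following holds on instances with $p_j\in\{1,2\}$ and $r,\Lambda\le\Delta$, for both partial and noisy predictions. If $\eta<(257\Delta^2)^{-4}$, an optimal schedule can be found in polynomial time. If $\eta\ge C'\Delta^{-1/75}$, the best polynomial-time ratio is $3/2$, as it is without predictions.
\end{corollary}

\appendix

\section{Proof of the Hiding Lemma}\label{app:hiding}

We describe one encoding step, which roughly squares the probability of leakage, and then iterate it.

\paragraph*{One step.}
Replace every variable $x$ by four \emph{shares} $x_1,\dots,x_4$, whose sum over $\mathbb F_2$ represents $x$. Write a constraint $c$ as $f=0$, where $f$ is a multilinear polynomial over $\mathbb F_2$. Substituting the sums of shares and expanding gives $f=g_1+\dots+g_t$. Here $t\le5^3$, and each $g_s$ is a constant or a product with at most one share of each variable. Pad with zero terms so that $t\ge2$. The \emph{gadget} of $c$ has its own new variables and the following constraints.
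\begin{enumerate}
\item For each share $y$ of a variable of $c$, there are copies $y^1,\dots,y^t$, with the constraints $y=y^1$ and $y^s=y^{s+1}$ for $s<t$.
\item For each $s$, a variable $v_s$ is constrained to equal $g_s$, evaluated on the $s$-th copies. A product of three factors is split into two constraints by one auxiliary variable.
\item There are variables $z_s$, indexed modulo $t$, with the constraints $z_{s-1}+z_s=v_s$ for $s=1,\dots,t$.
\end{enumerate}
Every constraint has at most three variables, and every variable occurs at most three times, so the gadgets form a system. A gadget has at most $H=15\cdot5^3$ constraints.

Summing the constraints of the third kind gives $f=0$. Hence a solution of the new system gives a solution of the old one. Conversely, we \emph{encode} a satisfying assignment $a$ as follows. Choose the shares of each $x$ uniformly subject to having sum $a(x)$, and choose $z_0$ uniformly in each gadget, all independently. This determines the other variables and satisfies all constraints.

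Given the shares, the gadgets are independent. Moreover, given the shares, the law of the values in any \emph{single} constraint depends on at most one share of each old variable. This is clear for the first two kinds. For the third kind, $z_{s-1}$ is uniform given the shares, and $z_s=z_{s-1}+v_s$.

\paragraph*{Simulating one step.}
Let $q'=(Hq)^2\le1$. We claim that the $q$-view of the encoding of $a$ can be sampled from the $q'$-view of $a$.

Call a gadget \emph{broken} if at least two of its constraints are opened. The gadget of $c$ is broken with some probability $b_c\le q'$. If $c$ is opened in the $q'$-view, we declare its gadget broken with probability $b_c/q'$. In all other cases we declare it unbroken. We then draw the opened constraints of each gadget conditionally on its status. This gives the correct law for the set of opened constraints.

If $x$ belongs to a constraint with a broken gadget, we know $a(x)$, and we draw the shares of $x$ as in the encoding. Otherwise, each of the at most three gadgets involving $x$ has at most one opened constraint. The view then depends on at most three shares of $x$. Any three shares are uniform and independent whatever $a(x)$ is, so we draw them that way. We now have all the shares needed to sample the opened values of every gadget from their conditional law. This proves the claim.

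\paragraph*{Iteration.}
Let $q_0=1/(2H^2)$ and $q_{i+1}=(Hq_i)^2$, so that $H^2q_i=2^{-2^i}$. Let $h=\lceil\log_2\log_2(20|\Phi|)\rceil$, and obtain $\Phi^*$ by $h$ encoding steps. Then $|\Phi^*|\le H^h|\Phi|$, which is polynomial in $|\Phi|$, and $\Phi^*$ is satisfiable exactly when $\Phi$ is.

Let $a$ satisfy $\Phi$, and encode it $h$ times. Applying the claim $h$ times, we can sample the $q_0$-view of the result from the $q_h$-view of $a$. Since $q_h\le1/(20|\Phi|)$, the latter view is empty with probability at least $19/20$. The algorithm $\mathsf{Sim}$ runs the sampler on the empty view, which requires no knowledge of $a$. All probabilities involved are rationals of polynomial length, so the sampling takes polynomial time with a total rounding error of at most $1/20$. The total variation distance is at most $1/10$. \qed

\end{document}
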